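\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\one{{\mathbf{1}}}
\def\I{{\mathbb{I}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\Ex{{\mathbb{E}}}
\def\E{{\mathcal{E}}}
\def\D{{\mathcal{D}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Nearly Tight Bounds for Decoupling Mixed Images\\ with a List of Nearest Reconstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The list classification-autoencoder (LCAE) of Yu and Gao decouples a mixture of images by reconstructing it once for each class and listing the best reconstructions. We determine how many classes an ideal version of this method can handle. In this version, each class returns its image nearest to the input in Euclidean distance, and the $L$ nearest of these images are listed. For every average of at most $k$ images with different labels, the list must contain at least one of the averaged images. For fixed $L\le k$ and sufficiently large dimension $n$, we prove that the largest possible number of classes is between $\exp(cnL/k^2)$ and $\exp(CnL\log^5k/k^2)$, where $c$ and $C$ are absolute constants. For lists of any length, it is at most $L\exp(Cn\log^2k/k)$. Up to powers of $\log k$, the exponent therefore grows linearly with the list length until $L=k$, and then stops growing. The upper bounds need no assumption on the norms of the images or on the distances between the classes.

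\vskip10pt\noindent
{\bf Keywords.} Classification-autoencoder, list classifier, decouple classification, lower bound on dimension, non-obtuse set, traceability.
\end{abstract}

\section{Introduction}

The classification-autoencoder (CAE) of Yu and Gao \cite{YG} has one compression space for each label. Decoding from every compression space gives one candidate image per class. Their list classifier, the LCAE, outputs the candidates that resemble the input.

One application proposed in \cite{YG} is {\em decouple classification}, where the input is a mixture of several images and at least one of them is to be recovered. For mixtures of two MNIST digits, the LCAE found one digit in $99\%$ of the trials and both digits in about $54\%$. This suggests that finding one component is the easy task, and that a short list may suffice for it even when more images are mixed.

In this paper, we ask how far this can go when reconstruction is perfect and the classes are placed as favourably as possible. We find the trade-off between the input dimension $n$, the number $N$ of classes, the number $k$ of mixed images, and the list length $L$.

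\subsection{Contribution}

We study an {\em ideal LCAE}, which reconstructs by nearest points and ranks by Euclidean distance. Let $N(n,k,L)$ be the largest number of classes for which it always outputs one of the mixed images; section \ref{sec-s} gives the precise definition. For $k\ge2$, $1\le L\le k$ and $n\ge n_0(k)$, we prove
\begin{equation}\label{eq-main}
\frac{L}{200k^2}\ \le\ \frac{\log N(n,k,L)}{n}\ \le\ C\,\frac{L}{k^2}\,\log^2k\,\log^3(2L).
\end{equation}
Logarithms are natural, and $C$ denotes absolute constants. In this range, and up to powers of $\log k$, the dimension needed for $N$ classes is thus $k^2(\log N)/L$. In particular, a list of bounded length needs dimension nearly quadratic in $k$, although only one component is requested. We also show that lists longer than $k$ improve the exponent by at most a factor $C\log^2k$, as long as $L=e^{o(n)}$.

The upper bound in \eqref{eq-main} is the main result. It uses only mixtures with equal weights. The lower bound is a standard random construction, and it works for all weights.

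\subsection{Related work}

For $k=2$ and $L=1$, the problem is to find a large point set without obtuse angles. Danzer and Gr\"unbaum \cite{DG} proved that the maximum size is $2^n$. Gerencs\'er and Harangi \cite{GH1,GH2} gave lower and upper bounds for the strictly acute version. The bound $2^n$ is the best earlier bound that we know for $N(n,k,1)$, and it does not improve with $k$. Nasz\'odi, Szil\'agyi and Weiner \cite{NSW} extended the volume argument of \cite{DG} to a different property, antipodality of rank $k$, and obtained the bound $k(1+1/k)^n$.

The closest quantitative result is due to Garg, Kleinberg and Peng \cite{GKP}. They show that linear probes need dimension $\Omega(k^2\log(N/k)/\log k)$ to read all $N$ features of every $k$-sparse input. Since each probe must be correct on each input, they can extract a matrix close to the identity and apply Alon's rank bound \cite{Alon}. We require only one correct entry among $L$, and the mixture decides which component it is. This allows strongly correlated images and nested clusters, and it does not directly give such a matrix.

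Finding one component by a nearest-neighbour rule is the traceability property of codes \cite{CFN}. For averaged fingerprints, limits are known when noise is added \cite{EKK}, and codes are known for unrestricted tracing algorithms \cite{FGHM}. In group testing, longer lists are known to reduce a quadratic dependence on $k$ to a linear one \cite{DGV}. We borrow from that subject the idea of treating $L$ items as one.

Our proof also uses the disambiguation of partial concept classes \cite{AHHM}, matrix scaling \cite{Sink}, and the removal of correlations by Gaussian observations \cite{Eldan,PP}. Lemma \ref{l-kernel} rests on the three-term recurrence for orthogonal polynomials, as does the linear programming bound for spherical codes \cite{KL}. Here the polynomials are orthogonal on the given finite set.

\vskip10pt
Section \ref{sec-s} defines the ideal LCAE and constructs many classes for it. Section \ref{sec-u} states the upper bounds and outlines their proof. Section \ref{sec-conc} concludes, and Appendix A contains the full proof.

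\section{Structure and existence of the ideal list classifier}
\label{sec-s}

\subsection{The main idea}

Let $\I=[0,1]$, and let the classes $S_1,\ldots,S_N$ be disjoint nonempty compact subsets of $\I^n$. A CAE with encoder $\E$, decoder $\D$ and mask vectors $M_l$ produces the reconstructions $x_l=\D(\E(x)\circ M_l)$ of an input $x$. Each $x_l$ is meant to belong to $S_l$ and to be close to $x$. We take both aims to be met exactly. We write $|\cdot|$ for the Euclidean norm.

\subsection{The decouple-classification algorithm}

On input $x\in\I^n$, the ideal LCAE with list length $L$ works as follows.
\begin{description}
\item[S1] For each label $l$, let $x_l$ be a point of $S_l$ nearest to $x$.
\item[S2] Output the $\min(L,N)$ pairs $(l,x_l)$ with the smallest values of $|x_l-x|$.
\end{description}
A {\em $k$-mixture} is the average of at most $k$ images with different labels, which are its {\em components}. Let $N(n,k,L)$ be the largest $N$ for which the classes and the tie-breaking rule can be chosen so that, for every $k$-mixture, some output image is a component. If each class is a single image, this just says that the list contains a correct label.

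Call a finite set $P\subset\R^n$ {\em $(k,L)$-traceable} if the following holds for every nonempty $T\subset P$ with $|T|\le k$: fewer than $L$ points of $P$ are strictly closer to the average of $T$ than all points of $T$ are. This property passes to subsets and is invariant under translation and scaling.

If the algorithm succeeds on all $k$-mixtures, then any choice of one image from each class is $(k,L)$-traceable. Indeed, $L$ closer points would put $L$ classes ahead of every class that returns a component.

\subsection{Existence of many classes that can be decoupled}

\begin{theorem}\label{th-1}
Let $k\ge2$, $1\le L\le k$ and $n\ge n_0(k)$. Then $N(n,k,L)\ge\exp(nL/(200k^2))$. The classes can be single binary images, and the algorithm then succeeds for all convex combinations of at most $k$ images and every tie-breaking rule.
\end{theorem}
\begin{proof}
Choose $N=\lceil\exp(nL/(200k^2))\rceil$ independent uniform points $p_l\in\{\pm n^{-1/2}\}^n$. This cube is similar to $\{0,1\}^n$.

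For a unit vector $\lambda\in\R^k$, the number $|\sum_{i\le k}\lambda_ip_i|^2$ is an average of $n$ independent nonnegative variables with mean $1$ and second moment at most $3$. It is therefore below $3/4$ with probability at most $e^{-n/96}$. Take a union bound over all $k$-subsets and a net of mesh $1/(10\sqrt k)$. With probability $1-o(1)$, any $k$ of the points have smallest singular value at least $\sqrt{3/4}-1/10>1/\sqrt2$. Every convex combination $x$ of them then has $|x|^2\ge1/(2k)$.

Some component $p$ of $x$ has $\ip{p}{x}\ge|x|^2$. Suppose that $L$ non-components are at least as close to $x$ as $p$ is, and let $w$ be their sum. Then $\ip{w}{x/|x|}\ge L/\sqrt{2k}$. Take a $1/2$-net, of size at most $5^k$, of the unit sphere in the span of the components. Some vector $u$ of the net has $\ip{w}{u}\ge L/\sqrt{8k}$. For fixed indices, Hoeffding's inequality bounds the probability of this by $5^ke^{-nL/(16k)}$. There are at most $kN^{2k}$ choices of indices, so the total probability tends to $0$.
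\end{proof}

\begin{remark}
For single images $p_l\in\{0,1\}^n$, step S1 is realized by a ReLU CAE with one coordinate per label. Take $\E(x)_l=2\ip{x}{p_l}-|p_l|^2+n+1\ge1$ and $\D(y)=\sum_l\min(y_l,1)p_l$.
\end{remark}

\section{Limits of decouple-classification}
\label{sec-u}

\begin{theorem}\label{th-2}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $L\ge1$ and $n\ge n_0(k)$. The size $N$ of every $(k,L)$-traceable set in $\R^n$, and hence $N(n,k,L)$, satisfies
\begin{description}
\item[1.] $\log N\le C\,n\,L\,k^{-2}\log^2k\,\log^3(2L)$, if $L\le k$;
\item[2.] $\log N\le \log L+C\,n\,k^{-1}\log^2k$, for every $L$.
\end{description}
\end{theorem}
\begin{proof}[Outline of the proof]
The complete argument is in Appendix A. We first extract nearly spherical subsets, called shells, at different scales. Different shells are nearly orthogonal.

In one shell, orthogonal counterexamples can be added together. After a few points are deleted, no set $T$ with $|T|\le k/2$ is beaten with a fixed margin by $2L|T|/k$ other points.

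Next we take $L$ points from each shell and form a weighted sum $\sigma\in\R^n$. This multiplies the entropy by $L$ and leaves the dimension unchanged. Suppose that the entropy exceeds a large multiple of $nt^2\log(1/t)$. Polynomials in $\sigma$ then give a random step from one choice $a$ to another choice $b$. On average, $\sigma(a)$ is more correlated with $\sigma(b)$ than two independent successors of $a$ are with each other, and the relative gain is of order $t$.

When $t$ is a large multiple of $(L/k)\log^{3/2}(2L)$, the points of $a$ beat a mixture drawn from its successors often enough to give a contradiction. Part 2 follows from the case $L=1$ by random sampling.
\end{proof}

\begin{remark}
Theorem \ref{th-2} concerns ranking by distance. An unrestricted algorithm can decouple any number of generic points in $\R^{2k}$, since any $2k$ of them are linearly independent. The theorem does not cover the additional factor computed from binarized images in the score of \cite{YG}. It is asymptotic and has large constants, so it gives no numerical prediction for MNIST.
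\end{remark}

\section{Conclusion}
\label{sec-conc}

We have determined, up to powers of $\log k$, the exponential rate at which the ideal LCAE can recover one component of every $k$-mixture. For fixed $k$ and $L$, this rate is $\min(L,k)/k^2$. Random binary images attain it, so a careful design of the classes gains at most a power of $\log k$ in the exponent.

Two questions remain. The first is which logarithmic factors in \eqref{eq-main} are necessary. The second is whether the upper bound survives when classes contain many images and only a correct label is required.

\appendix
\setcounter{section}{1}
\setcounter{lemma}{0}
\section*{Appendix A. Proof of Theorem \ref{th-2}}

Asymptotic notation refers to $n\to\infty$ with $k$ and $L$ fixed. We write $\|\cdot\|$ for the Frobenius norm and PSD for positive semidefinite. Besides the bound $2^n$ for sets without obtuse angles \cite{DG}, we use two published results.
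\begin{description}
\item[(A1)] \cite{AHHM} Consider a family of partial functions from a set of size $u\ge2$ to $\{0,1\}$. Suppose that on no three elements does the family realize all eight patterns of $0$ and $1$. Then there are $\exp(O(\log^2u))$ total functions such that every member of the family extends to one of them.
\item[(A2)] \cite{PP,Eldan} Let $\xi$ be a bounded random vector, $S$ any random variable, and $g$ a standard Gaussian vector independent of both. For $\Sigma_\tau=\Cov(\xi\mid S,\sqrt\tau\,\xi+g)$ and $\tau>0$, we have $\frac{d}{d\tau}\Ex\tr\Sigma_\tau=-\Ex\|\Sigma_\tau\|^2$.
\end{description}

\subsection*{A.1. Reduction to shells}

\begin{lemma}\label{l-sample}
Let $2\le j\le k$. A $(k,L)$-traceable set of size $N$ has a $(j,1)$-traceable subset of size at least $\frac12(N/(2jL))^{1/j}$.
\end{lemma}
\begin{proof}
Let $m=(N/(2jL))^{1/j}$; we may assume $m\ge1$. Call $(T,y)$ bad if $|T|\le j$ and $y$ is strictly closer to the average of $T$ than all points of $T$ are. There are at most $LN^i$ bad pairs with $|T|=i$, and each involves $i+1$ points. Keep each point independently with probability $m/N$. The expected number of surviving bad pairs is at most $jLm^{j+1}/N=m/2$. Delete one point from each.
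\end{proof}

A pair of points has {\em scale} $j\in\Z$ if its distance lies in $[2^j,2^{j+1})$.

\begin{lemma}\label{l-scales}
Let $P\subset\R^n$ be $(3,1)$-traceable. Then
\begin{equation}\label{eq-slab}
|\ip{z'-z}{y'-y}|\le|y'-y|^2\qquad(y,y',z,z'\in P).
\end{equation}
Moreover, $P$ has a subset of size at least $|P|e^{-o(n)}$ in which only $O(n^{2/3}\log n)$ scales occur.
\end{lemma}
\begin{proof}
The condition for $|T|=2$ says that $P$ has no obtuse angle. Hence $0\le\ip{z-y}{y'-y}\le|y'-y|^2$, which gives \eqref{eq-slab}.

For each scale $j$ that occurs, let $\Delta_j$ be a maximal $1/20$-separated set of vectors $2^{-j}(y'-y)$, where $(y,y')$ has scale $j$. By \eqref{eq-slab}, $|\ip{u}{u'}|\le4\cdot2^{-|i-j|}$ for $u\in\Delta_i$ and $u'\in\Delta_j$.

Consider the scales in one residue class modulo $20$, and choose $u_j\in\Delta_j$ for each. Their Gram matrix is strictly diagonally dominant, so there are at most $n$ of them and $|\sum u_j|\le2n$. If another choice has $w=u_j-u_j'\ne0$ for some $j$, then $|w|\le4$ and
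$$\Big\langle w,\sum_i(u_i-u_i')\Big\rangle\ge\frac1{400}-33\cdot2^{-20}>\frac1{800}.$$
So the sums are $1/3200$-separated, and comparing volumes bounds their number by $(Cn)^n$. Thus at most $20n$ scales occur, and $\sum_j\log|\Delta_j|=O(n\log n)$. Call $j$ {\em poor} if $\log|\Delta_j|\le n^{1/3}$. All but $O(n^{2/3}\log n)$ scales are poor.

A {\em direction} is a pair $(j,u)$ with $j$ poor and $u\in\Delta_j$. If $(y,y')$ has scale $j$ and $|2^{-j}(y'-y)-u|<1/20$, call $y$ a {\em tail} and $y'$ a {\em head} of this direction. Let $v=y'-y$, and let $(z,z')$ be any pair with the same direction. Then
\begin{equation}\label{eq-head}
\ip{z'-y}{v}\ge\ip{z'-z}{v}\ge0.9|v|^2.
\end{equation}
In particular, no point is both a tail and a head of one direction. So each point defines a partial function on the directions, equal to $0$ where it is a tail and to $1$ where it is a head.

Suppose that all eight patterns occur on three directions. Then there are distinct points $y_1,y_2,y_3$ such that $y_i$ is a tail of the $i$-th direction and a head of the other two. Let $y_i+v_i$ be a head paired with $y_i$ in the $i$-th direction, and let $x=(y_1+y_2+y_3)/3$. By \eqref{eq-head}, $\ip{x-y_i}{v_i}\ge0.6|v_i|^2$, so $y_i+v_i$ is closer to $x$ than $y_i$ is. Applied to the $y_i$ nearest to $x$, this contradicts traceability.

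There are at most $20n\exp(n^{1/3})$ directions. By (A1), $P$ splits into $\exp(O(n^{2/3}))$ parts, each consistent with one total function. No part contains a pair of poor scale. Take the largest part.
\end{proof}

A {\em shell} is a $1/2$-separated subset $X$ of the closed unit ball, with $0\in\conv X$, such that for $0<\epsilon<1$ every ball of squared radius $1-\epsilon$ contains at most a fraction $|X|^{-\epsilon/32}$ of $X$. A cap at height $\epsilon$ lies in a ball of squared radius $1-\epsilon^2$. So for $y$ uniform in $X$ and $|u|\le1$,
\begin{equation}\label{eq-shell}
\Pr(|y|^2\le1-\epsilon)\le|X|^{-\epsilon/32},\qquad
\Pr(|\ip{y}{u}|\ge\epsilon)\le2|X|^{-\epsilon^2/32}.
\end{equation}

\begin{lemma}\label{l-shells}
Let $k\ge3$ and $q=\lceil\log_2k\rceil$. Suppose that $\R^n$ contains a $(k,L)$-traceable set of size $N$. Then it contains $(k,L)$-traceable shells $X_1,\ldots,X_J$, with $J=O(n^{2/3}\log n)$, such that $h_s=\log|X_s|$ and $h=\sum_sh_s$ satisfy
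\begin{description}
\item[1.] $h_s\ge n^{1/4}/2$ and $\log N\le6qh+o(n)$;
\item[2.] $|\ip{y}{z}|\le16k^{-|s-s'|}$ for $y\in X_s$, $z\in X_{s'}$ and $s\ne s'$.
\end{description}
\end{lemma}
\begin{proof}
Lemmas \ref{l-sample} and \ref{l-scales} give a subset $P$ that satisfies \eqref{eq-slab}, has $O(n^{2/3}\log n)$ scales, and has $\log N\le3\log|P|+o(n)$. Let $e^{H_j}$ be the largest size of a $2^j$-separated subset of $P$ in a ball of radius $2^{j+1}$. The part of $P$ in such a ball is covered by $e^{H_j}$ balls of radius $2^j$. Hence $\log|P|\le\sum_jH_j$.

Only $O(n^{2/3}\log n)$ terms are nonzero, so those below $n^{1/4}$ add up to $o(n)$. Discard them, and keep the residue class of $j$ modulo $q$ with the largest remaining sum.

For each remaining $j$, take a set attaining $H_j$ and scale it by $2^{-j}$. Among its nonempty subsets, let $X$ maximize $\log|X|-H_jr(X)^2/8$, where $r(X)$ is the radius of the smallest ball containing $X$. Then $H_j/2\le\log|X|\le H_j$ and $1/2\le r(X)\le2$. If $Z\subset X$ is nonempty and $r(Z)^2\le(1-\epsilon)r(X)^2$, maximality gives $|Z|\le|X|e^{-\epsilon H_j/32}$. Translate and scale so that the smallest ball containing $X$ is the unit ball. The result is a shell. Number these shells in increasing order of $j$. Part 1 follows.

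By \eqref{eq-slab}, a difference of points of $X_s$ and a difference of points of $X_{s'}$ have inner product at most $16\cdot2^{-q|s-s'|}$ in absolute value. Since $0\in\conv X_s$, each point of $X_s$ is a convex combination of such differences. This gives part 2.
\end{proof}

Until the final proof, we fix these shells and assume
\begin{equation}\label{eq-delta}
\delta:=100\,\frac Lk\,\log^{3/2}(8L)\le10^{-6}.
\end{equation}
Let $\eta=n^{-1/20}$. For any $v_s,w_s\in L\cdot\conv X_s$, part 2 of Lemma \ref{l-shells} gives
\begin{equation}\label{eq-cross}
\sum_{s\ne s'}\sqrt{h_sh_{s'}}\,|\ip{v_s}{w_{s'}}|\le64L^2h/k\le\delta Lh/3.
\end{equation}

\subsection*{A.2. Traps}

For a nonempty finite set $T$, let $x_T=\sum_{z\in T}z$, and call $\mu(T)=\max_{z\in T}\ip{z}{x_T}$ its {\em height}. A {\em trap} consists of a set $T$ with $1\le|T|\le k/2$ and a set $Z$ of $\lceil2L|T|/k\rceil$ points, such that $\ip{y}{x_T}\ge\mu(T)+1$ for all $y\in Z$.

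\begin{lemma}\label{l-trap}
Each $X_s$ has a subset $X_s^\circ$ of relative size $1-o(1)$ that contains no trap, and whose points satisfy $|y|^2\ge1-\eta$.
\end{lemma}
\begin{proof}
Delete the points with $|y|^2<1-\eta$. While a trap $(T,Z)$ remains, record it and delete every point whose inner product with some point of $T\cup Z$ exceeds $\eta$ in absolute value. This deletes $T\cup Z$ too. By \eqref{eq-shell}, each round deletes a fraction $o(1)$ of $X_s$. It suffices to show that there are fewer than $3k^2$ rounds.

Otherwise, since heights lie in $[-k/2,k/2]$, some $k$ recorded traps have heights in one interval $[\mu-1/2,\mu]$. Take these traps one at a time until the union $T^*$ of their sets $T$ has at least $k/2$ points. Then $|T^*|\le k$, and the union $Z^*$ of their sets $Z$ has at least $L$ points. For $z\in T^*$ and $y\in Z^*$,
$$\ip{z}{x_{T^*}}\le\mu+k\eta,\qquad\ip{y}{x_{T^*}}\ge\mu+1/2-k\eta.$$
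So the average $x$ of $T^*$ satisfies $|y-x|^2-|z-x|^2\le\eta-(1-4k\eta)/k<0$. This contradicts traceability.
\end{proof}

The next lemma will be used to produce traps. In the application, $B$ holds the inner products between candidates for $Z$ and candidates for $T$, and $D$ holds those between candidates for $T$.

\begin{lemma}\label{l-matrix}
Let $B,D$ be symmetric $\ell\times\ell$ matrices, $\ell\le L$, whose rows have norm at most $1$. Suppose that $D$ is PSD and $\one^\top(B-D)\one\ge L\delta$. Then there is $\nu\in\Z_{\ge0}^\ell$, with $1\le|\nu|_1\le k/2$, such that
$$(B\nu)_i\ge3+\max_{j:\,\nu_j>0}(D\nu)_j$$
for at least $2L|\nu|_1/k$ indices $i$.
\end{lemma}
\begin{proof}
Start with $r=\one$. Let $\lambda$ minimize $\lambda^\top D\lambda$ over the probability vectors supported in the support of $r$, and let $\phi\ge0$ be the minimum. Then $(D\lambda)_i\ge\phi$ on the support of $r$, with equality on the support of $\lambda$. Put $d_i=\max(0,(B\lambda)_i-\phi)$. Let $r'=r-\alpha\lambda$, where $\alpha$ is the largest number that keeps $r'\ge0$. By symmetry of $B-D$,
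$$r^\top(B-D)r-r'^\top(B-D)r'=\alpha(r+r')^\top(B-D)\lambda\le2\alpha\sum_id_i.$$
Replace $r$ by $r'$ and repeat. The support shrinks each time, so we reach $r=0$, and the numbers $\alpha$ add up to $\ell$. Hence $\sum_id_i\ge\delta/2$ at some step. Fix $\lambda$, $\phi$ and $d_i$ from this step.

Let $u=\sqrt{\log(8L)}$. Since $\sum_{p\le L}1/p\le u^2$, for some $p\ge1$ there are $p$ indices with $d_i\ge\delta/(2pu^2)=50uL/(pk)$. Put $m=\lfloor pk/(4L)\rfloor\ge pk/(8L)$. These indices have $md_i\ge6u$.

Round each $m\lambda_j$ up or down to an integer $\nu_j$, independently and without bias. By Hoeffding's inequality, all entries of $B(\nu-m\lambda)$ and $D(\nu-m\lambda)$ are at most $u$ in absolute value, except with probability $4Le^{-2u^2}\le1/16$. Also $|\nu|_1\le2m\le pk/(2L)$ with probability at least $1/2$. Choose $\nu$ with both properties. Then $(D\nu)_j\le m\phi+u$ whenever $\nu_j>0$, while $(B\nu)_i\ge m\phi+5u$ for $p$ indices. In particular, $\nu\ne0$.
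\end{proof}

\subsection*{A.3. A random pair with positive gain}

Let $(a,b)$ be a random pair in a finite set, whose law is a symmetric PSD matrix. Then $\Ex\ip{f(a)}{g(b)}$ is a PSD bilinear form on vector-valued functions, so it satisfies the Cauchy--Schwarz inequality. The operator $(\Pi f)(a)=\Ex[f(b)\mid a]$ is self-adjoint on $L^2$ of the marginal, with spectrum in $[0,1]$. In particular,
\begin{equation}\label{eq-psd}
\Ex\big|\Ex[f(b)\mid a]\big|^2\le\Ex\ip{f(a)}{f(b)}.
\end{equation}
We now construct pairs for which the gap in \eqref{eq-psd} is large.

Let $\Omega$ be a finite set, and let $\sigma:\Omega\to\R^n$ satisfy $|\sigma|\le R$. Give $\R^\Omega$ the standard inner product. Let $V_d\subset\R^\Omega$ consist of the polynomials of degree at most $d$ in $\sigma$, with $V_{-1}=0$. Let $Q_d$ be the orthogonal projection onto $V_d\cap V_{d-1}^\perp$. For $0<t<1$, define
\begin{equation}\label{eq-F}
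F=\sum_{d\ge0}t^dQ_d.
\end{equation}
Call a law on $\Omega\times\Omega$ {\em admissible} if it is proportional to $F(a,b)^2K(a,b)^2$ for some PSD matrix $K$ with positive diagonal. Admissible laws are PSD by the Schur product theorem.

\begin{lemma}\label{l-kernel}
Let $(a,b)$ have an admissible law, and let
$\G=\Ex\ip{\sigma(a)}{\sigma(b)}-\Ex|\Ex[\sigma(b)\mid a]|^2$. Then
$$\Ex|\sigma(a)|^2-\Ex\ip{\sigma(a)}{\sigma(b)}\le\G+2R\sqrt{\G/t}.$$
\end{lemma}
\begin{proof}
Regard the coordinate $\sigma_i$ as a diagonal matrix. It is symmetric and maps $V_d$ into $V_{d+1}$, so $Q_{d'}\sigma_iQ_d=0$ for $|d-d'|>1$. Let
$$U_i=\sum_dQ_{d+1}\sigma_iQ_d,\qquad \Lambda_i=(t^{-1/2}-t^{1/2})(U_i-U_i^\top).$$
Comparing blocks gives $\sigma_iF-F\sigma_i=F^{1/2}\Lambda_iF^{1/2}$. For $w\in\R^\Omega$,
$$\sum_i|U_iw|^2=\sum_{i,d}|Q_{d+1}\sigma_iQ_dw|^2\le R^2|w|^2,$$
and the same holds for $U_i^\top$. Hence $\sum_i\Lambda_i^\top\Lambda_i\preceq(4R^2/t)I$.

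Let $\psi_a$ be the tensor product of the $a$-th columns of $F^{1/2}$ and $K^{1/2}$. Scale $K$ so that the law of $(a,b)$ is $\ip{\psi_a}{\psi_b}^2$. Then
$$\ip{\psi_a}{(\Lambda_i\otimes I)\psi_b}=(\sigma_i(a)-\sigma_i(b))\ip{\psi_a}{\psi_b}.$$
For $e:\Omega\to\R^n$, put $\Psi=\sum_a\psi_a\psi_a^\top$ and $\Psi_i=\sum_ae_i(a)\psi_a\psi_a^\top$. We have $\|\Psi\|=1$ and $\sum_i\|\Psi_i\|^2=\Ex\ip{e(a)}{e(b)}$. By Cauchy--Schwarz,
$$\Ex\ip{e(a)}{\sigma(a)-\sigma(b)}=\sum_i\tr\big(\Psi_i(\Lambda_i\otimes I)\Psi\big)\le\frac{2R}{\sqrt t}\big(\Ex\ip{e(a)}{e(b)}\big)^{1/2}.$$
Take $e=(I-\Pi)\sigma$, and use the inner product of $L^2$. The left side is $\ip{\sigma}{(I-\Pi)^2\sigma}=\ip{\sigma}{(I-\Pi)\sigma}-\G$. On the right,
$\ip{e}{\Pi e}=\ip{\sigma}{\Pi(I-\Pi)^2\sigma}\le\ip{\sigma}{\Pi(I-\Pi)\sigma}=\G$.
\end{proof}

We apply this to tuples from the shells. Let $\Omega_s$ be the set of $L$-tuples in $X_s^\circ$ whose pairwise inner products are at most $\eta$ in absolute value. By \eqref{eq-shell} and Lemma \ref{l-trap}, $|\Omega_s|\ge|X_s|^L/2$. Put
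$$\Omega=\prod_s\Omega_s,\qquad\sigma(a)=\sum_s\sqrt{h_s}\sum_{i=1}^La_{s,i},\qquad t=10^5\delta\le0.1.$$
By \eqref{eq-cross},
\begin{equation}\label{eq-norm}
(1-\delta/3-o(1))Lh\le|\sigma(a)|^2\le2Lh=:R^2.
\end{equation}
For $A\subset[L]=\{1,\ldots,L\}$, write $a_{s,A}=(a_{s,i})_{i\in A}$. Let $I(\cdot\,;\cdot)$ denote mutual information.

\begin{lemma}\label{l-pair}
Suppose that $Lh\ge4000\,t^2\log(1/t)\,n$. There is a random triple $(a,b,Y)$ with the following properties.
\begin{description}
\item[(B1)] $a$ is uniform in $\Omega$, and the law of $(a,b)$ given $Y$ is admissible.
\item[(B2)] $\sum_{s,i}h_s\Pr(a_{s,i}\ne b_{s,i})\ge Lh/5$.
\item[(B3)] There is a set of {\em good} indices $s$, whose weights $h_s$ add up to $(1-o(1))h$, such that uniformly for good $s$ and all $A\subset[L]$,
$$I(a_s;Y)=o(h_s),\qquad\Ex\|\Cov(b_{s,A}\mid a_{s,A},Y)\|^2=o(1).$$
\end{description}
\end{lemma}
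\begin{proof}
Regard $a_s$ as a vector of $\R^{nL}$, so that $|a_s|^2\le L$. Let $\beta=\log n$ and $M=|\Omega|$. Note that $\beta LJ=o(n)$ and $M\ge2^{-J}e^{Lh}$.

{\em Construction.} Among positive functions $f$ on $\Omega$ with $\sum_a\log f(a)=0$, choose one that minimizes
$$z(f)=\sum_{a,b}f(a)f(b)F(a,b)^2\exp\Big(-\frac\beta2\sum_s|a_s-b_s|^2\Big).$$
The minimum exists because $F(a,a)>0$. Let $(a,b)$ have the law $W$ proportional to the summand. The Lagrange condition says that $a$ is uniform.

Since $F\succeq Q_0=\one\one^\top/M$, we have $\sum f(a)f(b)F(a,b)^2\ge(\sum_af(a)/M)^2\ge1$. Hence $z(f)\ge e^{-2\beta LJ}$. As $\Ex\log f(a)=0$, it follows that
\begin{equation}\label{eq-kl}
\Ex\log\big(W(a,b)/F(a,b)^2\big)\le2\beta LJ=o(n).
\end{equation}
Let $Y=(Y_s)_s$ with $Y_s=\sqrt{\tau_s}(a_s+b_s)+g_s$. Here the $g_s$ are independent standard Gaussian vectors, and $\tau_s\in[0,\beta]$ will be chosen below. Given $Y$, the law of $(a,b)$ is proportional to
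$$f_Y(a)f_Y(b)F(a,b)^2\exp\Big(\sum_s(\beta-\tau_s)\ip{a_s}{b_s}\Big)$$
for a positive function $f_Y$. The entrywise square root of the exponential factor is PSD. This proves (B1).

{\em Proof of} (B3). Choose the $\tau_s$ independently and uniformly in $[0,\beta]$. Apply (A2) to $\xi=a_s+b_s$, with $S$ consisting of $a_{s,A}$ and the other observations. The average over $\tau_s$ of $\Ex\|\Cov(\xi\mid a_{s,A},Y)\|^2$ is at most $4L/\beta$. The covariance in (B3) is a block of this matrix. So we can fix the $\tau_s$ such that
$$\sum_s\frac{h_s}{h}\sum_A\Ex\|\Cov(b_{s,A}\mid a_{s,A},Y)\|^2\le2^{L+2}L/\beta=o(1).$$
The $a_s$ are independent, so the capacity bound for the Gaussian channel gives
$$\sum_sI(a_s;Y)\le I(a,b;Y)\le2\beta LJ=o(h).$$
Markov's inequality now gives (B3).

{\em Proof of} (B2). The rank of $Q_d$ is at most $\binom{n+d-1}{d}$. Hence $\|F\|^2\le(1-t^2)^{-n}\le e^{2t^2n}$. Let $m=\lceil100t^2n\rceil$, and let $F_0$ be the part of \eqref{eq-F} with $d\le m$. Then
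$$\|F-F_0\|^2\le2^{-m}(1-2t^2)^{-n}\le e^{-60t^2n},\qquad\tr F_0\le\binom{n+m}{m}\le e^{Lh/16}.$$
So the set $\Omega'=\{a:F_0(a,a)\le e^{Lh/8}/M\}$ has relative size $1-o(1)$. Since $F_0$ is PSD, $|F_0(a,b)|\le e^{Lh/8}/M$ for $a,b\in\Omega'$.

Let $\mathcal B$ be the set of pairs in $\Omega'\times\Omega'$ whose differing coordinates $(s,i)$ have total weight $\sum h_s\le Lh/4$. Then $|\mathcal B|\le M2^{LJ}e^{Lh/4}$. Therefore $\sum_{\mathcal B}F_0(a,b)^2\le e^{-Lh/2+o(n)}$, and $\sum_{\mathcal B}F(a,b)^2\le4e^{-60t^2n}$. Let $\theta=60t^2n$. By Jensen's inequality and \eqref{eq-kl},
$$\theta\,W(\mathcal B)\le o(n)+\log\sum_{a,b}e^{\theta\one_{\mathcal B}(a,b)}F(a,b)^2\le2t^2n+o(n).$$
Thus $W(\mathcal B)\le1/30+o(1)$. The differing coordinates have weight above $Lh/4$ with probability at least $29/30-o(1)$, which proves (B2).
\end{proof}

\subsection*{A.4. Without traps the gain is small}

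Fix a good index $s$ and a set $A\subset[L]$. Write $y_i=a_{s,i}$ and $z_i=b_{s,i}$. Let $y_A=\sum_{i\in A}y_i$, and define $z_A$ in the same way. Put $\F=(a_{s,A},Y)$, $m_j=\Ex[z_j\mid\F]$ and $m_A=\sum_{j\in A}m_j$.

\begin{lemma}\label{l-gain}
For the triple of Lemma \ref{l-pair}, uniformly in good $s$ and in $A$,
\begin{description}
\item[1.] $\Ex\ip{y_A}{z_A}-\Ex|m_A|^2\le L\delta+o(1)$;
\item[2.] $\Ex\ip{y_{[L]\setminus A}}{z_A}\le L\sqrt\delta+o(1)$.
\end{description}
\end{lemma}
\begin{proof}
For $i,j\in A$, let $G_{ij}=\ip{y_i}{z_j}$, $B_{ij}=\ip{y_i}{m_j}$ and $D_{ij}=\ip{m_i}{m_j}$. The left side of part 1 is $\Ex\,\one^\top(B-D)\one$. The $z_j$ are orthonormal up to $o(1)$, so $\sum_j\ip{v}{m_j}^2\le1+o(1)$ whenever $|v|\le1$. Thus the rows of $B$ and $D$ have norm at most $1+o(1)$.

We first show that $B$ is nearly symmetric. Let $B'$ be the same function of $(b,Y)$ as $B$ is of $(a,Y)$. By (B3) and symmetry, $\Ex\|G-B\|^2$ and $\Ex\|G^\top-B'\|^2$ are $o(1)$. Hence $S=B-B^\top$ and $S'=B'-B'^\top$ satisfy $\Ex\|S+S'\|^2=o(1)$. The law given $Y$ is PSD, so $\Ex\ip{S}{S'}\ge0$. It follows that $\Ex\|S\|^2=o(1)$.

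Next, we claim that with probability $1-o(1)$, each $j\in A$ satisfies
\begin{equation}\label{eq-atom}
B_{jj}=1-o(1)\qquad\hbox{or}\qquad\max_p\Pr(z_j=p\mid\F)=o(1).
\end{equation}
We have $G_{jj}\ge1-\eta$ if $y_j=z_j$, and $G_{jj}\le7/8$ otherwise, because $X_s$ is $1/2$-separated. So the events $H=\{B_{jj}\le15/16\}$, $H'=\{B'_{jj}\le15/16\}$ and $\{y_j\ne z_j\}$ agree up to probability $o(1)$. Outside $H$, the first alternative fails with probability $o(1)$. Let $p(\F)$ be a most likely value of $z_j$ given $\F$, and let $e_p$ be the basis vectors of $\R^{X_s}$. Apply Cauchy--Schwarz for the PSD form to the functions $e_{p(\F)}$ and $\one_He_{y_j}$. This gives
$$\Pr(z_j=p(\F),\,H')\le\Pr(y_j=z_j,\,H,\,H')^{1/2}=o(1).$$
Replacing $H'$ by $H$ proves the claim.

Suppose now that part 1 fails by a fixed amount along a sequence of $n$. Since $\one^\top(B-D)\one$ is bounded, it is at least $L\delta$ with probability bounded away from $0$. So we can fix values of $\F$ for which it is at least $L\delta$, \eqref{eq-atom} holds, and both $\|S\|$ and $\|\Cov(b_{s,A}\mid\F)\|$ tend to $0$. Pass to a subsequence on which $B$ and $D$ converge, and use the same letters for their limits.

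If $B_{jj}=1$, then $D_{jj}=1$, and row $j$ of each matrix is the $j$-th unit vector. Deleting such indices leaves $\one^\top(B-D)\one$ unchanged. Lemma \ref{l-matrix} applies to the remaining matrices and gives a vector $\nu$.

Draw $|\nu|_1$ independent copies of $b$ given $\F$. Take one point from each copy, using the coordinate $z_j$ for exactly $\nu_j$ of the copies, and let $T$ consist of these points. By \eqref{eq-atom}, they are distinct with probability $1-o(1)$. Since the conditional covariance tends to $0$ in Frobenius norm, we have in probability
$$\ip{y_i}{z_j}\to B_{ij},\qquad\ip{z_i}{z_j'}\to D_{ij},$$
where $z$ and $z'$ come from different copies. Therefore $\mu(T)\le1+\max_{\nu_j>0}(D\nu)_j+o(1)$ and $\ip{y_i}{x_T}=(B\nu)_i+o(1)$. For large $n$, the set $T$ and suitable points $y_i$ form a trap in $X_s^\circ$. This contradiction proves part 1.

For part 2, fix $i\notin A$ and $\epsilon>0$. Consider the reference law under which $a_s$ is uniform in $X_s^L$ and independent of $Y$, and put $m_A=0$ where it is undefined. By \eqref{eq-shell}, the event $|\ip{y_i}{m_A}|\ge\epsilon L$ has reference probability $\pi\le2e^{-\epsilon^2h_s/32}$. The relative entropy of the true law of $(a_s,Y)$ from the reference law is at most $I(a_s;Y)+\log2=o(h_s)$. So the true probability is at most $(o(h_s)+\log2)/\log(1/\pi)=o(1)$. Hence $\Ex\ip{y_{[L]\setminus A}}{m_A}=o(1)$.

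Let $w=\Ex[z_A\mid a,Y]$. By \eqref{eq-psd} and part 1,
$$\Ex|w-m_A|^2=\Ex|w|^2-\Ex|m_A|^2\le L\delta+o(1).$$
Since $|y_{[L]\setminus A}|^2\le L+o(1)$, we obtain
$$\Ex\ip{y_{[L]\setminus A}}{z_A}=\Ex\ip{y_{[L]\setminus A}}{w-m_A}+o(1)\le L\sqrt\delta+o(1).$$
This proves part 2.
\end{proof}

\subsection*{A.5. Completion of the proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
First assume \eqref{eq-delta}. Suppose that $Lh\ge4000t^2\log(1/t)n$ for arbitrarily large $n$, and take the triple of Lemma \ref{l-pair}. The indices that are not good contribute $o(h)$ to every sum below.

Let $\G=\Ex\ip{\sigma(a)}{\sigma(b)}-\Ex|\Ex[\sigma(b)\mid a,Y]|^2$. Use part 1 of Lemma \ref{l-gain} with $A=[L]$, and apply \eqref{eq-cross} to both terms. For large $n$, this gives $\G\le2\delta Lh$. Apply Lemma \ref{l-kernel} given $Y$, and average using Jensen's inequality. With $R^2=2Lh$ and $t=10^5\delta$, we get
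\begin{equation}\label{eq-up}
\Ex|\sigma(a)|^2-\Ex\ip{\sigma(a)}{\sigma(b)}\le\big(2\delta+4\sqrt{\delta/t}\big)Lh<0.013\,Lh.
\end{equation}

On the other hand, averaging part 2 of Lemma \ref{l-gain} over all $A\subset[L]$ gives, for good $s$,
$$\sum_{i\ne j}\Ex\ip{a_{s,i}}{b_{s,j}}\le4L\sqrt\delta+o(1).$$
Distinct points of a shell have inner product at most $7/8$. So (B2) gives
$$\sum_{s,i}h_s\Ex\ip{a_{s,i}}{b_{s,i}}\le(1-1/40)Lh.$$
Together with \eqref{eq-cross} and \eqref{eq-norm}, these bounds show that the left side of \eqref{eq-up} is at least
$$\big(1/40-4\sqrt\delta-\delta-o(1)\big)Lh>0.02\,Lh,$$
a contradiction. Thus $h\le4000t^2\log(1/t)n/L$ for large $n$. Since $1/t\le k$, Lemma \ref{l-shells} gives
$$\log N\le6qh+o(n)\le C\,n\,L\,k^{-2}\log^2k\,\log^3(2L).$$
This proves part 1 under \eqref{eq-delta}.

We turn to part 2. If $k$ exceeds an absolute constant, then \eqref{eq-delta} holds for $L=1$. So every $(k,1)$-traceable set has size at most $N_1=\exp(Cnk^{-2}\log^2k)$. Lemma \ref{l-sample} with $j=k$ gives $N\le2kL(2N_1)^k$ for every $L$, as required. For the remaining bounded $k$, use Lemma \ref{l-sample} with $j=2$. A $(2,1)$-traceable set has no obtuse angle, so \cite{DG} gives $N\le16L\cdot4^n$. This suffices after enlarging $C$.

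Finally, if $L\le k$ and \eqref{eq-delta} fails, then $L\log^{3/2}(8L)>10^{-8}k$. In this case part 1 follows from part 2, again after enlarging $C$.
\end{proof}

\end{document}
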